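\documentclass[conference]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\uD}{\underline{\Delta}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\dV}{d_{\mathrm{V}}}
\begin{document}
\title{On the Price of a Universal Joint Distribution for the Entropy Pseudometrics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The entropy pseudometric $\uD(P,Q)$ is the least value of $H(X|Y)+H(Y|X)$ over all couplings of $P$ and $Q$. We ask how well it can be reproduced by a single joint distribution, chosen once for all marginals. On an alphabet of $n$ letters, the smallest possible multiplicative loss is shown to be $\Theta(\sqrt n)$, both for $\uD$ and for its normalized version. The corresponding loss for the total variation distance is known to be at most $2$. We then construct one joint distribution of all finitely supported marginals under which every pair at distance $\delta$ has variation of information $O(\delta\log(e+1/\delta))$, whatever the alphabets. Finally, this order of magnitude is shown to be optimal.
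\end{abstract}

\section{Introduction}
The variation of information $\Delta(X,Y)=H(X|Y)+H(Y|X)$ is a distance between jointly distributed random variables. Kova\v cevi\'c, Stanojevi\'c and \v Senk \cite{kss} remark that, to use it on all random variables, one must first choose a universal joint distribution. They avoid this choice by minimizing over the couplings of each pair separately. This gives the pseudometric $\uD$ (see also \cite{vid,kss2}) and its normalized version $\uD'$. In this paper we ask what happens if the choice is made, and made as well as possible. Is there one random process $(X_P)$, with $X_P$ distributed according to $P$, such that $\Delta(X_P,X_Q)$ is comparable to $\uD(P,Q)$ for every pair? In operational terms, two parties share randomness, each knows only its own marginal, and they wish to sample a nearly optimal coupling without communicating.

When the marginals are known together, couplings of low entropy are well understood. The minimum joint entropy can be approximated efficiently within one bit for two marginals \cite{cgv} and within two bits for any number of them \cite{li}, and additive approximation schemes are now available \cite{compton,wang}. These couplings are tailored to the given collection. Their guarantees concern the entropy of the whole collection, and do not compare each pair with its own optimum.

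Simultaneous couplings have been studied for costs that are linear in the joint distribution. One can achieve $\PP(X_P\ne X_Q)\le2\dV(P,Q)$ for all pairs, where $\dV$ is the total variation distance \cite{kt,as}. The transportation cost of any metric on $n$ points can be matched within a factor $O(\log n)$; see Li and Anantharam \cite{la}, whose pairwise coupling ratio is the model for our definition. These results do not carry over to $\Delta$. For instance, let $P=(1-3\eta,2\eta,\eta)$ and $Q=(1-3\eta,\frac32\eta,\frac32\eta)$, so that $\uD(P,Q)=O(\eta)$. The exponential clock coupling of \cite{as} pairs the second letter with the first with probability about $\eta/2$, and so has $\Delta$ of order $\eta\log(1/\eta)$. Its loss is unbounded already on three letters.

We show that the optimal loss on $n$ letters is $\Theta(\sqrt n)$ (Theorems \ref{lower} and \ref{upper}). Thus no random process has $\uD$ as its variation of information, even up to a constant factor. The example contains the key to the lower bound. A good sampler must decide whether to output a likely letter almost without regard to the masses of much less likely ones. It is therefore forced to work online, and online sampling turns out to cost a factor $\sqrt n$. In Section \ref{free} we show that large losses can be confined to very close pairs. A loss of $O(\log(e+1/\delta))$ at distance $\delta$ is achievable on all alphabets at once, and this order cannot be improved (Theorems \ref{modulus} and \ref{sharp}).

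\section{Basic definitions}
Logarithms are natural unless a base is shown, and $h$ is the binary entropy function. We write $x\lesssim y$ if $x\le Cy$ for an absolute constant $C$, and $|F|$ for the Lebesgue measure of $F$.

\subsection{Universal joint distributions}
Let $\Gamma_n$ be the set of distributions on $\{1,\dots,n\}$, and let $\Gamma=\bigcup_n\Gamma_n$. If $(X,Y)$ has distribution $S=(s_{i,j})$ with marginals $P$ and $Q$, then
\begin{equation}\label{terms}
 \Delta(X,Y)=\sum_{i,j}s_{i,j}\log\frac{p_iq_j}{s_{i,j}^2}
 \ge\sum_{i,j}s_{i,j}\Big|\log\frac{p_i}{q_j}\Big|,
\end{equation}
and the inequality holds term by term. With $\Sigma=H(P)+H(Q)$ we have $\Delta=2H(S)-\Sigma$. The normalized variation of information is
\begin{equation}\label{norm}
 \Delta'=1-\frac{I(X;Y)}{H(X,Y)}=\frac{2\Delta}{\Delta+\Sigma},
\end{equation}
taken to be $0$ if $\Sigma=0$. The minima of $\Delta$ and $\Delta'$ over all couplings of $P$ and $Q$ are $\uD(P,Q)$ and $\uD'(P,Q)$. Recall that $\Delta$ satisfies the triangle inequality. Fano's inequality \cite{cover}, applied to a maximal coupling, gives for $P,Q\in\Gamma_n$:
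\begin{equation}\label{fano}
 \uD(P,Q)\le2h(\dV(P,Q))+2\dV(P,Q)\log n.
\end{equation}

A \emph{universal joint distribution} on $\Gamma_n$ (or $\Gamma$) is a family $(X_P)$ of random variables on one probability space, indexed by this set, in which $X_P$ has distribution $P$. Let $D_n$ be the infimum of the numbers $D\ge1$ for which some such family satisfies
\begin{equation*}
 \Delta(X_P,X_Q)\le D\,\uD(P,Q)\quad\text{for all }P,Q\in\Gamma_n.
\end{equation*}
Define $D_n'$ in the same way from $\Delta'$ and $\uD'$. The right-hand side of \eqref{norm} is increasing and concave in $\Delta$, so $D_n'\le D_n$.

\subsection{Splits}
Call $P$ \emph{sorted} if $p_1\ge p_2\ge\cdots$. Relabeling changes neither $\Delta$ nor $\uD$, so it suffices to construct $X_P$ for sorted $P$.

For sorted $P$ and $Q$, call $Q$ a \emph{$(p,\epsilon)$-split} of $P$ if it is obtained by replacing one mass $p$ by $p-\epsilon$ and $\epsilon$, where $0<\epsilon\le p/2$, and sorting. Sorting does not increase the $\ell_1$ distance, so
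\begin{equation}\label{split}
 \sum_i|p_i-q_i|\le2\epsilon,\qquad p_i=q_i\ \text{ if }\max\{p_i,q_i\}>p.
\end{equation}
The next lemma rests on the additivity of $\Delta$ along refinements; see \cite{meila}.

\begin{lemma}\label{chain}
Let $d$ be a pseudometric on the sorted elements of $\Gamma_{2n}$ such that $d(P,Q)\le\kappa\epsilon\log(p/\epsilon)$ for every $(p,\epsilon)$-split. Then $d\le\kappa\uD$ on the sorted elements of $\Gamma_n$.
\end{lemma}
\begin{IEEEproof}
By concavity, some optimal coupling $S$ of $P$ and $Q$ is a vertex of the transportation polytope, and so has fewer than $2n$ nonzero entries. Its sorted list of entries is reached from $P$, and also from $Q$, by a sequence of splits. Each split raises the entropy by $ph(\epsilon/p)\ge\epsilon\log(p/\epsilon)$. Hence $d(P,Q)\le\kappa(2H(S)-H(P)-H(Q))$.
\end{IEEEproof}

\subsection{The entropy of an event}
Define
\begin{equation*}
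 \omega(x)=x\log(e+1/x),\qquad\psi(g,w)=g\log(e+w/g),
\end{equation*}
with $\omega(0)=\psi(0,w)=0$. Then $\psi(g,w)=w\,\omega(g/w)$, $\omega(x)\ge x$, and $h\le2\omega$. The function $\psi$ is nondecreasing in each argument, concave, and homogeneous of degree one. It is therefore subadditive in $g$ and superadditive in the pair $(g,w)$. For $\kappa\ge1$ we have $\psi(\kappa g,w)\le\kappa\psi(g,w)$ and $\psi(g,\kappa w)\le(1+\log\kappa)\psi(g,w)$.

\begin{lemma}\label{event}
Let $E\subseteq\bigcup_kE_k$ be events. Suppose that, on $E_k$, the variable $X$ lies in a set $A_k$ with $\PP(X\in A_k)\le w_k$. Then $H(1_E|X)\le2\sum_k\psi(\PP(E_k),w_k)$.
\end{lemma}
\begin{IEEEproof}
By $h\le2\omega$ and subadditivity,
\begin{equation*}
 H(1_E|X)\le2\sum_k\sum_{i\in A_k}\psi\big(\PP(E_k,X=i),\PP(X=i)\big).
\end{equation*}
Apply superadditivity to the inner sum.
\end{IEEEproof}

\subsection{Poisson sampling}
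We use the following standard device \cite{leg,as,la}. Let points of the line, or of the plane, arrive over time according to a Poisson process of unit intensity. For $0<|F|<\infty$, let $\Pi(F)$ be the first point to arrive in $F$. It is uniform on $F$, and $\Pi(F)=\Pi(F')$ exactly when $\Pi(F\cup F')\in F\cap F'$. In particular,
\begin{equation}\label{poisson}
 \min\{|F|,|F'|\}\;\PP\big(\Pi(F)\ne\Pi(F')\big)\le|F\triangle F'|.
\end{equation}

\section{Alphabet size fixed}
In this section we prove that $D_n$ and $D_n'$ are both of order $\sqrt n$.

\subsection{The proof of the lower bound}
Fix $n\ge4$, and suppose that $\Delta'(X_P,X_Q)\le D\uD'(P,Q)$ on $\Gamma_n$. By \eqref{norm} we have $\uD'\le2\uD/\Sigma$, and hence
\begin{equation}\label{hyp}
 \Delta(X_P,X_Q)\Big(1-\frac{D\uD(P,Q)}{\Sigma}\Big)\le D\uD(P,Q).
\end{equation}
We draw two consequences from this. The first concerns the convex set $\mathcal R$ of distributions with $p_i\ge2p_{i+1}>0$ for all $i<n$.

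\begin{lemma}\label{tv}
$\PP(X_P\ne X_Q)\le D\dV(P,Q)$ for $P,Q\in\mathcal R$.
\end{lemma}
\begin{IEEEproof}
Fix $P$ and let $Q\to P$. Write $\epsilon=\dV(P,Q)$, $\gamma=\PP(X_P\ne X_Q)$ and $\Delta=\Delta(X_P,X_Q)$, and assume $\gamma>0$. By \eqref{fano} and \eqref{hyp},
\begin{equation*}
 \Delta\le(2D+o(1))\,\epsilon\log(1/\epsilon).
\end{equation*}
Eventually $|\log(p_i/q_j)|\ge1/2$ for all $i\ne j$, so \eqref{terms} gives $\gamma\le2\Delta$. Thus $\log(1/\gamma)\ge(1-o(1))\log(1/\epsilon)$. Every off-diagonal entry of the coupling is at most $\gamma$, so \eqref{terms} also gives
\begin{equation*}
 \Delta\ge\gamma\log(p_nq_n/\gamma^2)\ge(2-o(1))\,\gamma\log(1/\epsilon).
\end{equation*}
Hence $\gamma\le(D+o(1))\epsilon$. This local bound holds at every point of $\mathcal R$, and the triangle inequality along a segment gives the claim.
\end{IEEEproof}

Now let $M$ be a large integer. Put $N_n=M$, $N_i=N_{i+1}^M$ for $i<n$, and $\eta=1/N_1$. Let $\mathcal B$ be the set of distributions with
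\begin{equation*}
 \eta N_i\le p_i\le4\eta N_i,\qquad2\le i\le n.
\end{equation*}
For large $M$ we have $\mathcal B\subset\mathcal R$, and $p_1\ge1/2$ on $\mathcal B$. In the rest of this subsection, $o(\cdot)$ refers to $M\to\infty$ and is uniform over $\mathcal B$. The unit vectors are denoted by $e_i$. The second consequence of \eqref{hyp} is that the sampler is almost online.

\begin{lemma}\label{online}
Let $k,l\ge j\ge2$, and let $P$ and $Q=P+\eta(e_k-e_l)$ belong to $\mathcal B$. Then
\begin{equation*}
 \PP\big(X_P\ne X_Q,\ \min\{X_P,X_Q\}<j\big)=o(\eta).
\end{equation*}
\end{lemma}
\begin{IEEEproof}
Moving the mass $\eta$ from $l$ to $k$ shows that
\begin{equation*}
 \uD(P,Q)\le p_lh(\eta/p_l)+q_kh(\eta/q_k)\le2\eta\log(4eN_j).
\end{equation*}
This is $o(\Sigma)$ because $\Sigma\ge p_2\ge\eta N_2$. By \eqref{hyp}, $\Delta(X_P,X_Q)\le4D\eta\log(4eN_j)$ for large $M$. On the event in question, the masses $p_{X_P}$ and $q_{X_Q}$ differ by a factor of at least $N_j^{M-1}/8$. By \eqref{terms}, its probability is $O(D\eta/M)$.
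\end{IEEEproof}

\begin{theorem}\label{lower}
$D_n\ge D_n'\ge\frac12\big(\sqrt{n-3}-1\big)$ for $n\ge4$.
\end{theorem}
\begin{IEEEproof}
Choose $P$ at random, independently of the family, by letting $p_i/\eta$, $2\le i\le n$, be independent uniform integers in $[2N_i,3N_i)$. Let $d_j=\eta(e_1-e_j)$. With probabilities taken over $P$ as well, define
\begin{align*}
 \alpha_i&=\eta^{-1}\PP(X_P\ne i,\ X_{P+d_n}=i),\\
 \beta_{j,l}&=\eta^{-1}\PP(X_P=l,\ X_{P+d_j}\ne l).
\end{align*}
By Lemma \ref{tv},
\begin{equation}\label{budget}
 \sum_i\alpha_i\le D,\qquad\sum_l\beta_{j,l}\le D\quad\text{for each }j.
\end{equation}
We claim that, for $2\le j<l<n$,
\begin{equation}\label{key}
 \alpha_j+\dots+\alpha_{l-1}+\beta_{j,l}\ge1-o(1).
\end{equation}

Put $t=MN_{l+1}$, so that $N_{l+1}=o(t)$ and $t=o(N_l)$. Condition on $P$, and let $P'=P+td_j$ and $P''=P+td_l$. All distributions used below lie in $\mathcal B$. The letter $l$ has mass $p_l-t\eta$ under $P''$, so the event $\{X_P=l,\ X_{P''}\ne l\}$ has probability at least $t\eta$. We divide it into three parts.

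\emph{(a) $X_{P''}>l$.} This has probability at most $4n\eta N_{l+1}=o(t\eta)$.

\emph{(b) $X_{P''}<j$.} One gets from $P''$ to $P'$ by $t$ steps $\eta(e_l-e_j)$. By Lemma \ref{online}, outside an event of probability $o(t\eta)$ we have $X_{P'}=X_{P''}\ne l$. Since $X_P=l$, some $R=P+sd_j$ with $0\le s<t$ then satisfies $X_R=l$ and $X_{R+d_j}\ne l$.

\emph{(c) $X_{P''}=i$, where $j\le i<l$.} Some $R=P+sd_l$ with $0\le s<t$ satisfies $X_R\ne i$ and $X_{R+d_l}=i$. Apply Lemma \ref{online}, with $l$ in place of $j$, to the $t$ pairs $R+d_l$, $R+d_n$. Outside an event of probability $o(t\eta)$, we also have $X_{R+d_n}=i$.

Take a union bound over $s$ and $i$, and average over $P$. For each $s$, the law of $R$ is within $t/N_l=o(1)$ of the law of $P$ in total variation. The probabilities being averaged are at most $D\eta$ by Lemma \ref{tv}, so replacing $R$ by $P$ changes each average by $o(\eta)$. We obtain
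\begin{equation*}
 t\eta\le t\eta\,(\beta_{j,l}+\alpha_j+\dots+\alpha_{l-1})+o(t\eta),
\end{equation*}
which is \eqref{key}.

Passing to limits along a subsequence of $M$, we get nonnegative numbers satisfying \eqref{budget}, and \eqref{key} without the error term. Let $m=\lceil2D\rceil$ and $2\le j\le n-1-m$. By \eqref{budget}, some $l\in\{j+1,\dots,j+m\}$ has $\beta_{j,l}\le1/2$. By \eqref{key}, $\alpha_j+\dots+\alpha_{j+m-1}\ge1/2$. There are $\lfloor(n-3)/m\rfloor$ disjoint windows of this kind, so $\lfloor(n-3)/m\rfloor\le2D$. Therefore $n-3<(2D+1)^2$.
\end{IEEEproof}

The proof used only the conclusions of Lemmas \ref{tv} and \ref{online}. It therefore also shows that a sampler which decides whether $X_P=i$ from $p_1,\dots,p_i$ and the shared randomness alone loses a factor $\Omega(\sqrt n)$ for the total variation distance.

\subsection{The sampler}\label{sampler}
The windows in the last proof suggest treating the letters in blocks of length about $\sqrt n$. Represent a sorted $P$ by the plane region of area one
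\begin{equation*}
 F_P=\bigcup_i\,[i,i+1)\times[p_i,2p_i),
\end{equation*}
with coordinates $(v,t)$. For $r\in\mathbb Z$, \emph{strip} $r$ is the set $2^r\le t<2^{r+1}$. Each rectangle meets at most two strips. The $i$th rectangles of $F_P$ and $F_Q$ have a symmetric difference of area at most $3|p_i-q_i|$.

Let $m=2n$ and $b=\lceil\sqrt m\rceil$. Divide $\{1,\dots,m\}$ into at most $b$ consecutive blocks $J_1,J_2,\dots$, each of length at most $b$. For sorted $P\in\Gamma_m$, let $w_k$ be the mass of $J_k$, and let $x_k=w_k+w_{k+1}+\cdots$. Let $F_{k,r}$ be the part of strip $r$ covered by the rectangles with $i\in J_k$, and put $c_{k,r}=\sum_{s\ge r}|F_{k,s}|$.

The shared randomness consists of independent Poisson samplers $\Pi_1,\Pi_2,\dots$ on the line and $\Pi$ on the plane. For $k=1,2,\dots$ in turn:
\begin{enumerate}
\item Set $Z_k=\Pi_k([0,x_k))$. If $Z_k\ge w_k$, go to the next block.
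\item Otherwise find the $r$ with $c_{k,r+1}\le Z_k<c_{k,r}$, set $(V,T)=\Pi(F_{k,r})$, output $X_P=\lfloor V\rfloor$, and stop.
\end{enumerate}
By induction, block $k$ is reached with probability $x_k$. Hence $F_{k,r}$ is selected with probability $|F_{k,r}|$, the point $(V,T)$ is uniform on $F_P$, and $X_P$ has distribution $P$.

\subsection{The proof of the upper bound}
\begin{theorem}\label{upper}
$D_n'\le D_n\lesssim\sqrt n$.
\end{theorem}
\begin{IEEEproof}
Let $Q\in\Gamma_m$ be a $(p,\epsilon)$-split of $P$, and mark the quantities belonging to $Q$ by primes. Put $\lambda=\log(p/\epsilon)\ge\log2$ and $\Lambda=\lambda+\log m$. By Lemma \ref{chain}, it suffices to prove $\Delta(X_P,X_Q)\lesssim\sqrt m\,\epsilon\lambda$. We first show that the event $E=\{X_P\ne X_Q\}$ satisfies
\begin{equation}\label{gamma}
 \PP(E)\lesssim\epsilon\min\{b,\Lambda\}.
\end{equation}

Let $\sigma=\epsilon/m$. The event $p_{X_P}<\sigma$ has probability at most $\epsilon$, and we discard it. Let $k$ be the first block in which at least one of the two runs stops. Then $x_k\ge\sigma$. For a fixed $k$, both runs reach block $k$ with probability at most $x_-=\min\{x_k,x_k'\}$, independently of $\Pi_k$ and $\Pi$. The outputs can differ in three ways.

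\emph{(a) Only one run stops, or both stop with $Z_k\ne Z_k'$.} Let $x_+=\max\{x_k,x_k'\}$ and $w_-=\min\{w_k,w_k'\}$. Since $\PP(Z_k=Z_k'<w_-)=w_-/x_+$, block $k$ contributes at most
\begin{equation*}
 x_-\Big(\frac{w_k}{x_k}+\frac{w_k'}{x_k'}-\frac{2w_-}{x_+}\Big)
 \le|w_k-w_k'|+|x_k-x_k'|\frac{w_k}{x_k}.
\end{equation*}
(If $x_-=0$, it contributes nothing.) By \eqref{split}, the first terms sum to at most $2\epsilon$, and $|x_k-x_k'|\le\epsilon$. If $x_k\ne x_k'$, then some letter before $J_k$ has $p_i\le p$, so $x_k\le mp$. Finally, $w_k/x_k\le\min\{1,\log(x_k/x_{k+1})\}$. The sum of $w_k/x_k$ over the blocks with $\sigma\le x_k\le mp$ is thus at most $\min\{b,1+\log(mp/\sigma)\}\lesssim\min\{b,\Lambda\}$.

\emph{(b) Both stop with $Z_k=Z_k'$, but select different strips.} If $r$ is the higher of the two strips, then $Z_k$ lies between $c_{k,r}$ and $c_{k,r}'$. The pair $(k,r)$ therefore contributes at most
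\begin{equation*}
 |c_{k,r}-c_{k,r}'|\le3\sum_{i\in J_k}|p_i-q_i|.
\end{equation*}
For each $k$, at most $4b$ strips meet a rectangle of that block in $F_P$ or $F_Q$. Moreover $2^r>\sigma/2$, because $p_{X_P}\ge\sigma$, and $2^r<2p$, because $F_P$ and $F_Q$ coincide on $t\ge2p$. So $O(\min\{b,\Lambda\})$ values of $r$ occur for each $k$, and the total is $O(\epsilon\min\{b,\Lambda\})$.

\emph{(c) Both select the same $(k,r)$, but different points.} By \eqref{poisson}, the total contribution is at most $|F_P\triangle F_Q|\le6\epsilon$.

This proves \eqref{gamma}. Next suppose that one run outputs a letter of mass at least $4p$, selected through $(k,r)$. By \eqref{split}, $P$ and $Q$ agree on all earlier blocks, so the other run also reaches block $k$, and $Z_k=Z_k'$. Since $2^r>2p$, the data $c_{k,r}$, $c_{k,r+1}$ and $F_{k,r}$ are the same for both runs, and the outputs agree. Hence on $E$ each output lies in a set of letters of total mass at most $4mp$. Lemma \ref{event} and \eqref{gamma} give
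\begin{align*}
 H(X_Q|X_P)&\le H(1_E|X_P)+\PP(E)\log m\\
 &\le2\psi(\PP(E),4mp)+\PP(E)\log m\\
 &\lesssim\epsilon\Lambda\min\{b,\Lambda\},
\end{align*}
and the same holds for $H(X_P|X_Q)$. If $\lambda\ge\log m$, the last expression is at most $2b\epsilon\lambda$. Otherwise it is at most $4\epsilon\log^2m\lesssim\sqrt m\,\epsilon\lambda$.
\end{IEEEproof}

We do not know whether $D_n/\sqrt n$ converges.

\section{Alphabet size unrestricted}\label{free}
By Theorem \ref{lower}, no universal joint distribution on $\Gamma$ is Lipschitz from $\uD$ to $\Delta$. Even uniform continuity is not evident, because a rare disagreement may cost the logarithm of the alphabet size. To prevent this, we make all outputs share their low-order binary digits with one random string, somewhat as in linear hashing \cite{litwin}. Two outputs that disagree will then typically differ in only a few digits.

In the next three subsections, $P,Q\in\Gamma$ are sorted and $\delta=\uD(P,Q)$.

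\subsection{The initial point}
Run the sampler of Section \ref{sampler} with all letters in a single block. That is, let $U$ be uniform on $[0,1)$, let $c_r=|F_P\cap\{t\ge2^r\}|$, select the strip $r$ with $c_{r+1}\le U<c_r$, and apply $\Pi$ to the part of $F_P$ in that strip. The resulting point $(V_P,T_P)$ is uniform on $F_P$. Put $a_P=\lfloor\log_2V_P\rfloor$.

We shall use the following fact. If $Y\ge0$ and $\PP(Y>y)\le C2^{-y}$ for an absolute constant $C$, then for every event $B$,
\begin{equation}\label{tail}
 \EE[Y1_B]\le\int_0^\infty\!\min\{\PP(B),C2^{-y}\}\,dy\lesssim\omega(\PP(B)).
\end{equation}

\begin{lemma}\label{initial}
$\PP\big((V_P,T_P)\ne(V_Q,T_Q)\big)\lesssim\delta$. Moreover, every event $B$ satisfies $\EE[\,|a_P-a_Q|1_B]\lesssim\omega(\delta)+\omega(\PP(B))$.
\end{lemma}
\begin{IEEEproof}
For a $(p,\epsilon)$-split we have $|c_r-c_r'|\le6\epsilon$. Also $c_r=c_r'$ unless $\epsilon<2^r<2p$, since otherwise the rectangles of the masses $p$, $p-\epsilon$ and $\epsilon$ all lie on the same side of the line $t=2^r$. So the strips differ with probability $O(\epsilon\log(p/\epsilon))$. By \eqref{poisson}, different points in the same strip have probability at most $6\epsilon$. Lemma \ref{chain} gives the first claim.

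Let $I_P$ be the least $i$ with $U<p_1+\dots+p_i$. If strip $r$ is selected, then
\begin{equation*}
 \sum_{i:\,p_i\ge2^{r+1}}p_i\le c_{r+1}\le U<c_r\le\sum_{i:\,p_i>2^{r-1}}p_i.
\end{equation*}
Thus the letters $I_P$ and $\lfloor V_P\rfloor$ both have mass in $(2^{r-1},2^{r+1})$. Both have distribution $P$, so for every positive integer $k$,
\begin{equation*}
 \PP(\lfloor V_P\rfloor\ge kI_P)\le\sum_{i:\,p_i\le4p_{ki}}p_i\le4\sum_ip_{ki}\le\frac4k,
\end{equation*}
and likewise with the two letters interchanged. Hence \eqref{tail} applies to $Y_P=|\log_2(\lfloor V_P\rfloor/I_P)|$. Since
\begin{equation*}
 |a_P-a_Q|\le1+Y_P+Y_Q+|\log_2(I_P/I_Q)|,
\end{equation*}
it remains to prove that $\EE|\log(I_P/I_Q)|\lesssim\omega(\delta)$.

Let $S$ be an optimal coupling, and define $I_S$ from its sorted entries and the same $U$. Any $k$ entries of $S$ lie in at most $k$ rows and $k$ columns, so $I_S\ge\max\{I_P,I_Q\}$. By symmetry, it suffices to bound $\EE\log(I_S/I_P)$. We use a ranking argument in the spirit of \cite{wyner}.

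Draw a cell according to $S$. Let $I$ be its row, let $J$ be its rank by decreasing mass within the row, and put $\pi_j=\PP(J=j)$. At most $y$ pairs $(i,j)$ satisfy $i/\pi_j\le y$. If the cells are listed by increasing $i/\pi_j$, the drawn cell therefore has position at most $I/\pi_J$. Listing by decreasing mass minimizes the expected logarithm of the position, so
\begin{equation*}
 \EE\log I_S\le\EE\log I_P+H(J).
\end{equation*}
The drawn cell has mass at most $p_I/J$, whence $\EE\log J\le H(S)-H(P)\le\delta$ and $\PP(J>1)\le\delta/\log2$. Since $\sum_{j\ge2}j^{-2}<1$, we get $H(J)\le h(\PP(J>1))+2\EE\log J\lesssim\omega(\delta)$.
\end{IEEEproof}

\subsection{Overwriting the digits}
Write $v\ge1$ in binary as $v=2^a(1+\sum_{j\ge1}z_j2^{-j})$. A \emph{level} is a number $\ell\in\{1,2,4,8,\dots\}$. The \emph{digits of level $\ell$} are the $z_j$ with $\ell\le j<2\ell$ and $j\le a$.

Fix a level, and put $\rho=1+2^{1-\ell}\le2$. Two numbers with the same $a,z_1,\dots,z_{\ell-1}$ have ratio less than $\rho$. Let $v^*$ be obtained from $v$ by deleting the digits of level $\ell$ from the sequence $(z_j)$ and closing the gap, with $a$ unchanged. The map $v\mapsto v^*$ preserves Lebesgue measure, since deleting specified terms from a sequence of independent fair bits leaves such a sequence.

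Let $\nu_P(t)=1+\#\{i:p_i>t\}$. This function is nonincreasing, $\int_0^\infty(\nu_P-1)\,dt=1$, and
\begin{equation*}
 F_P=\{(v,t):\nu_P(t)\le v<\nu_P(t/2)\}.
\end{equation*}
For $k\in\mathbb Z$, let $G_k=[\rho^k,\rho^{k+1})$ and $\tau_k=|G_k|$, and define
\begin{align*}
 u^-_{P,k}&=\frac{\rho}{\tau_{k-1}}\int_{G_{k-1}}\nu_P(t)\,dt,\\
 u^+_{P,k}&=\frac{1}{\rho\,\tau_{k+1}}\int_{G_{k+1}}\nu_P(t/2)\,dt.
\end{align*}
A point $(v,t)$ with $t\in G_k$ \emph{passes the test} of level $\ell$ for $P$ if
\begin{equation*}
 u^-_{P,k}\le v^*<u^+_{P,k}.
\end{equation*}
The test has three properties.

First, it does not depend on the digits of level $\ell$.

Second, every passing point lies in $F_P$. Indeed, monotonicity of $\nu_P$ gives $\rho\nu_P(t)\le v^*<\nu_P(t/2)/\rho$.

Third, a point passes whenever
\begin{equation*}
 \rho^2\nu_P(t/\rho^2)\le v<\rho^{-2}\nu_P(\rho^2t/2).
\end{equation*}
Integrating over $0<t<2$ the distances of these two bounds from $\nu_P(t)$ and $\nu_P(t/2)$, we see that the failing part of $F_P$ has area at most
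\begin{equation}\label{fail}
\begin{split}
 &2(\rho^2-1)+(\rho^4-1)\\
 &\qquad+2(1-\rho^{-2})+2(1-\rho^{-4})\lesssim2^{-\ell}.
\end{split}
\end{equation}

Let $\theta_0,\theta_1,\dots$ be shared fair bits, independent of each other and of $U$ and $\Pi$. Start from $(v,t)=(V_P,T_P)$ and go through the levels in \emph{decreasing} order. Whenever the current point passes the test for $P$, replace each digit $z_j$ of that level by $\theta_{a-j}$. At the end, output $X_P=\lfloor v\rfloor$. Neither $t$ nor $a=a_P$ ever changes, and levels above $a$ alter nothing, so the procedure is well defined.

Given $a$, different levels use disjoint sets of bits, so each level writes fair bits independent of the current point. By the first two properties, it preserves the uniform distribution on $F_P$. Thus $X_P$ has distribution $P$, and \eqref{fail} bounds the probability of failing the test of level $\ell$.

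\subsection{The proof of uniform continuity}
Let $E_\ell$ be the event that the point reached by the run for $P$, at the start of level $\ell$, passes exactly one of the tests for $P$ and for $Q$.

\begin{lemma}\label{level}
$\PP(E_\ell)\lesssim\delta$ and $H(1_{E_\ell}|X_P)\lesssim\ell\delta$.
\end{lemma}
\begin{IEEEproof}
Let $W_k^\pm$ be the interval between $u^\pm_{P,k}$ and $u^\pm_{Q,k}$. We claim that, for either sign,
\begin{equation}\label{shift}
 \sum_k\tau_k\,\omega(|W_k^\pm|)\lesssim\delta.
\end{equation}
The left-hand side is a pseudometric in $(P,Q)$, because $\omega$ is increasing and subadditive. For a $(p,\epsilon)$-split we have $\int|\nu_P-\nu_Q|\,dt\le2\epsilon$, and $\nu_P(t)=\nu_Q(t)$ for $t\ge p$. Hence $\sum_k\tau_k|W_k^\pm|\le8\epsilon$, and $|W_k^\pm|=0$ unless $G_k\subset(0,4p)$. By superadditivity, the left-hand side of \eqref{shift} is at most $\psi(8\epsilon,4p)\lesssim\epsilon\log(p/\epsilon)$. Lemma \ref{chain} now gives \eqref{shift}.

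Let $(v,t)$ be the point at the start of level $\ell$. The event $E_\ell$ is covered by the events
\begin{equation}\label{piece}
 \big\{t\in G_k,\ v^*\in W_k^\pm\cap[i,i+1)\big\},\qquad k\in\mathbb Z,\ i\ge1.
\end{equation}
Fix $k$ and the sign, and put $y_i=|W_k^\pm\cap[i,i+1)|$. Since $v\mapsto v^*$ preserves measure, the event \eqref{piece} has probability at most $\tau_ky_i$. Summing and using \eqref{shift} gives $\PP(E_\ell)\lesssim\delta$.

The integer $i=\lfloor v^*\rfloor$ determines $a$ and all digits $z_j$ of $v$ with $2\ell\le j\le a$. These digits are never changed again. So on the event \eqref{piece} the output $X_P$ has fewer than $4^\ell$ possible values. Each has mass at most $t<\rho^{k+1}\le2^\ell\tau_k$, because the final point lies in $F_P$. In Lemma \ref{event}, this event therefore contributes at most
\begin{equation*}
 2\psi(\tau_ky_i,8^\ell\tau_k)\lesssim\ell\,\tau_k\,\omega(y_i).
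\end{equation*}
All but at most two of the $y_i$ equal $0$ or $1$, so $\sum_i\omega(y_i)\le4\omega(|W_k^\pm|)$. The second claim follows from \eqref{shift}.
\end{IEEEproof}

\begin{theorem}\label{modulus}
There is a universal joint distribution on $\Gamma$ such that, for all $P,Q\in\Gamma$,
\begin{equation*}
 \Delta(X_P,X_Q)\lesssim\uD(P,Q)\log\Big(e+\frac1{\uD(P,Q)}\Big).
\end{equation*}
\end{theorem}
\begin{IEEEproof}
We use the family just constructed. If $\delta=0$, the sorted distributions coincide, so assume $\delta>0$. Let $L$ be the least level with $L\ge\log_2(2+1/\delta)$. Let $K$ be the largest level at which either run fails its test, or $0$ if there is none. By \eqref{fail}, $\PP(K>y)\lesssim2^{-y}$. Let $B$ be the event that the initial points differ or $K>L$. By Lemma \ref{initial}, $\PP(B)\lesssim\delta$.

We describe $X_Q$ to someone who knows $X_P$. First reveal $1_B$ and the indicators $1_{E_\ell}$ for all levels $\ell\le L$.

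Outside $B$, the runs agree up to the start of level $L$. If no $E_\ell$ with $\ell\le L$ occurs, they agree to the end. Otherwise let $\ell\le L$ be the largest level for which $E_\ell$ occurs. The runs agree up to the start of that level, so the outputs differ only in $z_1,\dots,z_{2\ell-1}$. Fewer than $2\ell$ further bits determine $X_Q$.

On $B$, note that for $0\le i<\min\{a_P,a_Q\}-2K$ the binary digit of weight $2^i$ equals $\theta_i$ in both outputs. We give $K$ and $a_Q-a_P$ in unary, and then the remaining digits of $X_Q$. This is a prefix-free description of length $O(1+K+|a_P-a_Q|)$.

Altogether,
\begin{align*}
 H(X_Q|X_P)\lesssim{}&h(\PP(B))+\EE\big[(1+K+|a_P-a_Q|)1_B\big]\\
 &+\sum_{\ell\le L}\big(H(1_{E_\ell}|X_P)+\ell\,\PP(E_\ell)\big).
\end{align*}
The first line is $O(\omega(\delta))$ by \eqref{tail} and Lemma \ref{initial}. The levels up to $L$ sum to less than $2L$, so the second line is $O(L\delta)=O(\omega(\delta))$ by Lemma \ref{level}. Interchanging $P$ and $Q$ bounds $H(X_P|X_Q)$.
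\end{IEEEproof}

\subsection{The proof of optimality}
The logarithm in Theorem \ref{modulus} is forced by a second obstruction, which involves only masses of comparable size. Sliding an arithmetic progression of masses by one step leaves the distribution almost unchanged up to relabeling. A sufficiently continuous family, however, cannot carry out the relabeling along the way.

\begin{theorem}\label{sharp}
Let $\varphi(0)=0$ and $\varphi(\delta)=o(\delta\log(1/\delta))$ as $\delta\to0$. No universal joint distribution on $\Gamma$ satisfies $\Delta(X_P,X_Q)\le\varphi(\uD(P,Q))$ for all $P$ and $Q$.
\end{theorem}
\begin{IEEEproof}
Suppose that one does. For large $n$ and $0\le s\le1$, let $P_s\in\Gamma_{2n}$ have the masses
\begin{equation*}
 \frac{n+i+s}{n(5n+1)}\quad\text{and}\quad\frac{3n+i-s}{n(5n+1)},\qquad1\le i\le n,
\end{equation*}
and write $X_s=X_{P_s}$. All masses are at least $1/(5n)$. The lists of masses of $P_0$ and $P_1$ agree except for two entries on each side, of total mass $1/n$. So $\uD(P_0,P_1)\le(2\log2)/n$, and
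\begin{equation}\label{small}
 \Delta(X_0,X_1)=o(n^{-1}\log n).
\end{equation}

Let $y_i(s,s')=\PP(X_{s'}=i\mid X_s=i)$ for $1\le i\le2n$. Then
\begin{equation}\label{overlap}
 \Delta(X_s,X_{s'})\ge H(X_{s'}|X_s)\ge\sum_iP_s(i)\,h(y_i(s,s')).
\end{equation}
The masses of $P_s$ are pairwise distinct. For fixed $n$, our assumption, \eqref{fano} and \eqref{terms} therefore imply that $\PP(X_s\ne X_{s'})\to0$ as $s'\to s$. Hence $y_i(s,s')$ is continuous in $s'$.

For $|s-s'|\le n^{-1/2}$ we have $\dV(P_s,P_{s'})\le n^{-3/2}$. Our assumption and \eqref{fano} then give
\begin{equation*}
 \Delta(X_s,X_{s'})=O(n^{-3/2}\log^2n)=o(1/n).
\end{equation*}
By \eqref{overlap}, $y_i(s,s')\ne1/2$ throughout this range. As $y_i(s,s)=1$, continuity yields $y_i(s,s')>1/2$. Since $h(y)\ge1-y$ for $y\ge1/2$, \eqref{overlap} now gives $\PP(X_s\ne X_{s'})\le\Delta(X_s,X_{s'})$. Adding up $\lceil\sqrt n\rceil$ such steps, we obtain
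\begin{equation*}
 \PP(X_0\ne X_1)=O(n^{-1}\log^2n).
\end{equation*}

It follows that $y_i(0,1)\ge1/2$ for all but $O(\log^2n)$ letters. On the other hand, each of the $n$ letters whose mass decreases has $y_i(0,1)\le1-1/(4n)$. By \eqref{overlap},
\begin{equation*}
 \Delta(X_0,X_1)\ge\frac{n-o(n)}{5n}\,h\Big(\frac1{4n}\Big)\ge(1-o(1))\frac{\log n}{20n},
\end{equation*}
which contradicts \eqref{small}.
\end{IEEEproof}

Theorems \ref{upper} and \ref{modulus} use different families. We leave open whether one family attains both bounds.

\end{document}
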